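\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\std}{\stackrel{d}{\to}}

\title{A pathwise proof of the limit theorems for\\ Indirect Inference in the COGARCH(1,1) model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
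We give a short proof of the strong consistency and asymptotic normality of the Indirect
Inference estimator of do R\^ego Sousa, Haug and Kl\"uppelberg for the COGARCH(1,1) process.
The volatility has finite variation even when the driving L\'evy process does not, so
integration by parts expresses each return as a Stieltjes integral. This bounds the return and
its gradient, locally uniformly in the parameter, in terms of the volatility at a single time
and a single parameter value. One application of the ergodic theorem then gives all the uniform
convergence that is needed. Kolmogorov's continuity criterion, differentiation of stochastic
integrals, stochastic equicontinuity and mixing are not used. The moment conditions become
weaker: four moments of the returns suffice for consistency, and eight moments, at the true
parameter only, for asymptotic normality.
\end{abstract}

\section{Introduction}

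In the COGARCH(1,1) model of Kl\"uppelberg et al.~\cite{KLM}, a L\'evy process $L$ drives a
log-price
\[
P_t(\theta)=\int_0^t\sigma_{s-}(\theta)\diff L_s,\qquad t\ge0,
\]
and the jumps of the same process drive the volatility $\sigma(\theta)$. The statistical problem
is to recover the true parameter $\theta_0$ from the first $n$ of the returns
\begin{equation}\label{eq:G}
G_i(\theta)=\int_{(i-1)\Delta}^{i\Delta}\sigma_{s-}(\theta)\diff L_s
\end{equation}
at $\theta=\theta_0$, where the sampling interval $\Delta>0$ is fixed. Available estimators are
based on moments (Haug et al.~\cite{HKLZ}), on a pseudo-likelihood (Maller et al.~\cite{MMS}) and
on prediction (Bibbona and Negri~\cite{BN}).

Indirect Inference, due to Smith~\cite{Smith} and Gourieroux et al.~\cite{GMR}, fits an auxiliary
model both to the data and to simulated samples, and selects the parameter for which the fits
agree best. Do R\^ego Sousa, Haug and Kl\"uppelberg~\cite{SHK} took an autoregression for the
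squared returns as auxiliary model. Their main result, Theorems~4.8 and~4.14 in the numbering of
the arXiv version, is that the resulting Indirect Inference estimator (IIE) is strongly consistent
and asymptotically normal. Theirs is the only proof we know of. It builds on the work of
Fasen-Hartmann and Kimmig~\cite{FK} for continuous-time ARMA processes, and has three parts:
(A)~the auxiliary parameter identifies $\theta$; (B)~its estimator is asymptotically normal;
(C)~this estimator and its gradient converge uniformly in $\theta$. We keep this division and
simplify (B) and (C).

For (A) we rely, as \cite{SHK} does, on the moment formulas of \cite{HKLZ}. They are the only
result about the COGARCH process that we quote.

For (B), \cite{SHK} uses strong mixing of the returns and compares four estimators with one
another. We truncate the integral that defines the volatility, and treat the least squares and
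Yule--Walker estimators by one linearisation. Replacing mixing by such an approximation is
familiar for discrete-time GARCH processes; see Hansen~\cite{Hansen} and Berkes et al.~\cite{BHH}.

Most of the work in \cite{SHK} goes into (C). If $L$ has infinite variation, the integral
\eqref{eq:G} is at first defined only up to a null set depending on $\theta$. That paper applies
Kolmogorov's criterion to the returns and again to their candidate derivatives, which requires
moment bounds for second derivatives of the volatility. It then verifies the hypotheses of a
theorem on differentiating stochastic integrals, and proves stochastic equicontinuity. We replace
all these steps by an integration by parts, which is possible because the \emph{integrand} in
\eqref{eq:G} has finite variation. For $\Delta=1$ and a small cube $B$ of parameters it gives the
pathwise inequality
\begin{equation}\label{eq:intro}
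\sup_{\theta\in B}|G_1(\theta)|+\sup_{\theta\in B}|\nabla G_1(\theta)|
\le c\Big(1+\sup_{0\le s\le1}|M_s|\Big)\sigma_1(\theta^*),
\end{equation}
where $M$ is $L$ without its large jumps and $\theta^*$ is a fixed point near $B$. The right-hand
side has a finite fourth moment, and (C) follows from the ergodic theorem in $C^1(B)$.

The ingredients have earlier sources. Finite variation of the volatility is visible in its
differential equation in \cite{KLM}. Defining a stochastic integral by parts goes back to Paley
et al.~\cite{PWZ}, and Clark~\cite{Clark} used the device to obtain continuous versions in
filtering. Domination by a shifted parameter appears in \cite[Lemma~4.3(a)]{SHK}, and
Remarks~4.9 and~4.16 there note that one can argue pathwise when $L$ itself has finite variation.
Ergodic theorems in function spaces are applied to GARCH estimation by Straumann and
Mikosch~\cite{SM}, and also in \cite{SHK}. The passage from (A)--(C) to the limit theorems is the
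usual minimum distance argument \cite{GMR,NM}, which we write out. Our contribution is
\eqref{eq:intro} and the shorter proof that it permits.

Section~2 sets up the model and the estimators and settles (A). Section~3 proves (B), and corrects
the formula given in \cite{SHK} for the covariance matrix of the auxiliary estimator. Section~4
proves (C) and the two limit theorems, and compares their hypotheses with the original ones.
Three textbook results are stated in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $|x|_\Omega=(x^\top\Omega x)^{1/2}$ for a positive
definite matrix $\Omega$, and $\|X\|_p=(\E|X|^p)^{1/p}$. Vectors are columns, and $\nabla$ is the
gradient or Jacobian matrix with respect to $\theta$. The jumps of $L$ are $x_s=L_s-L_{s-}$. The
letter $c$ denotes a finite non-random constant whose value may change.

\section{COGARCH returns, auxiliary AR model and the Indirect Inference estimator}

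\subsection{The stationary COGARCH process}

Let $(L_t)_{t\in\R}$ be a c\`adl\`ag L\'evy process of known law, with $L_0=0$, L\'evy measure
$\nu$ and Brownian variance $c_L$. We use the augmented filtration of its past increments. The
standing assumptions are those of \cite{SHK}:
\begin{equation}\label{eq:L}
\E L_1=0,\qquad \E L_1^2=1,\qquad \E L_1^4<\infty,\qquad \int x^3\,\nu(\mathrm dx)=0,\qquad c_L<1.
\end{equation}
For $\theta=(\beta,\eta,\vp)\in(0,\infty)^3$ and $p\ge0$ put
\[
\Psi_\theta(p)=-p\eta+\int\big((1+\vp x^2)^p-1\big)\,\nu(\mathrm dx),\qquad
\cM=\{\theta\in(0,\infty)^3:\Psi_\theta(2)<0\}.
\]
The set $\cM$ is open, since $\Psi_\theta(2)$ is a polynomial in $\theta$. The condition
$\Psi_\theta(p)<0$ implies $\E|L_1|^{2p}<\infty$ and, by convexity, $\Psi_\theta(q)<0$ for
$0<q<p$. The parameter space is an arbitrary compact set $\Theta\subset\cM$ containing $\theta_0$.

For $\theta\in\cM$ the stationary volatility is $\sigma_t=\sqrt{V_t}$, where
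\begin{equation}\label{eq:V}
V_t=\beta\int_{-\infty}^t\cE_{u,t}\diff u,\qquad
\cE_{u,t}=e^{-\eta(t-u)}\prod_{u<s\le t}(1+\vp x_s^2).
\end{equation}
We often omit the argument $\theta$. The exponential formula for Poisson random measures gives
$\E\cE_{u,t}^p=e^{(t-u)\Psi_\theta(p)}$. If $p\ge1$ and $\Psi_\theta(p)<0$, Minkowski's inequality
therefore yields
\begin{equation}\label{eq:tail}
\Big\|\int_{-\infty}^{t-m}\cE_{u,t}\diff u\Big\|_p
\le\frac{p}{|\Psi_\theta(p)|}\,e^{m\Psi_\theta(p)/p},\qquad m\ge0.
\end{equation}
In particular $\E V_t^2<\infty$ for $\theta\in\cM$. Splitting the integral at $0$ gives
\begin{equation}\label{eq:split}
V_t=\cE_{0,t}\Big(V_0+\beta\int_0^t\cE_{0,u}^{-1}\diff u\Big),\qquad t\ge0,
\end{equation}
with $V_0$ independent of $(L_t)_{t\ge0}$. This is the definition used in \cite{SHK}, where
$V_{t-}$ is denoted by $\sigma_t^2$. By \eqref{eq:split}, $V$ has finite variation on compact
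intervals, and the product rule gives
\begin{equation}\label{eq:sde}
V_t=V_0+\int_0^t(\beta-\eta V_s)\diff s+\vp\sum_{0<s\le t}V_{s-}x_s^2.
\end{equation}

From now on $\Delta=1$. This loses no generality: replacing $L_t$ by $\Delta^{-1/2}L_{\Delta t}$
and $\theta$ by $(\Delta^2\beta,\Delta\eta,\Delta\vp)$ turns $V_t$ into $\Delta\cdot V_{\Delta t}$
and gives the same returns on the unit grid. It preserves \eqref{eq:L} and multiplies
$\Psi_\theta$ by $\Delta$.

The path segments $\xi_i=(L_{i-1+s}-L_{i-1})_{0\le s\le1}$, $i\in\Z$, are i.i.d. Each $G_i$ is the
same measurable function of $(\xi_i,\xi_{i-1},\dots)$, so $(G_i)_{i\in\Z}$ is stationary and
ergodic.

\subsection{The auxiliary AR model and the binding function}

Let $W_i=G_i^2$, and let $\mu_\theta$ and $\gamma_\theta(\cdot)$ be the mean and autocovariance
function of this sequence. The moment formulas of \cite{HKLZ} can be arranged as follows.

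\begin{proposition}[Haug et al.~{\cite[Proposition~2.1 and Theorem~3.1]{HKLZ}}]\label{pr:moments}
For $\theta\in\cM$ the numbers
\[
\rho=\eta-\vp(1-c_L),\qquad
A=\frac{\beta^2\vp(\vp+2\rho)}{\rho^4|\Psi_\theta(2)|}\int x^4\,\nu(\mathrm dx)
\]
are positive, $\mu_\theta=\beta/\rho$, and
\begin{align*}
\gamma_\theta(h)&=A(e^\rho-1)(1-e^{-\rho})e^{-\rho h},\qquad h\ge1,\\
\gamma_\theta(0)&=2\mu_\theta^2+6A(\rho-1+e^{-\rho})+\frac{2\rho^3A}{\vp(\vp+2\rho)}.
\end{align*}
\end{proposition}

Since $\gamma_\theta(0)>0$ and $\gamma_\theta(h)\to0$, all autocovariance matrices of $(W_i)$ are
positive definite \cite[Proposition~5.1.1]{BD}. Fix $r\ge2$. The parameter $\pi_\theta$ of the
auxiliary AR$(r)$ model is defined by
\[
\Gamma_\theta=(\gamma_\theta(u-v))_{u,v=1}^r,\qquad
a_\theta=\Gamma_\theta^{-1}(\gamma_\theta(u))_{u=1}^r,\qquad
\pi_\theta=(\mu_\theta,a_\theta,\gamma_\theta(0))\in\R^{r+2}.
\]
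We define its least squares estimator (LSE) and Yule--Walker estimator (YWE) in a common notation.

\begin{definition}[LSE and YWE]\label{de:aux}
Let $\hat\mu_n=\frac1n\sum_{i=1}^nW_i$ and
$\hat\gamma_n(0)=\frac1n\sum_{i=1}^n(W_i-\hat\mu_n)^2$. For $0\le u,v\le r$ put
\begin{equation}\label{eq:T}
T_n(u,v)=\frac1n\sum_{i=1+j}^{n+l}(W_{i-u}-\hat\mu_n)(W_{i-v}-\hat\mu_n),
\end{equation}
where $(j,l)=(r,0)$ for the LSE and $(j,l)=(u\vee v,u\wedge v)$ for the YWE. In the latter case
$T_n(u,v)$ is the usual sample autocovariance at lag $|u-v|$. Set
\[
\hat\Gamma_n=(T_n(u,v))_{u,v=1}^r,\qquad \tilde a_n=\hat\Gamma_n^{-1}(T_n(u,0))_{u=1}^r,
\]
with $\tilde a_n=0$ if $\hat\Gamma_n$ is singular. The YWE of $a_\theta$ is $\hat a_n=\tilde a_n$.
The LSE $\hat a_n$ minimises
\[
S_n(b)=\frac1n\sum_{i=r+1}^n\Big(W_i-\hat\mu_n-\sum_{u=1}^rb_u(W_{i-u}-\hat\mu_n)\Big)^2
\]
over a compact set $C\supset\{a_\theta:\theta\in\Theta\}$. In both cases
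$\hat\pi_n=(\hat\mu_n,\hat a_n,\hat\gamma_n(0))$.
\end{definition}

Note that $\hat\gamma_n(0)$ also has the form \eqref{eq:T}, with $u=v=j=l=0$. For the LSE with
invertible $\hat\Gamma_n$, completing the square gives
\begin{equation}\label{eq:square}
S_n(b)=S_n(\tilde a_n)+|b-\tilde a_n|_{\hat\Gamma_n}^2.
\end{equation}
Thus $\hat a_n=\tilde a_n$ whenever $\tilde a_n\in C$. For asymptotic normality with the LSE, the
true coefficient vector is taken to be interior to $C$. This is tacit in \cite{SHK}, whose
equation~(3.5) identifies the constrained minimiser with the unconstrained one.

The next proof follows \cite[Proposition~2.4]{SHK}. Making the inversion explicit shows that the
rank condition assumed in that paper always holds.

\begin{proposition}[Binding function]\label{pr:binding}
The map $\theta\mapsto\pi_\theta$ is smooth and injective on $\cM$, and $\nabla\pi_\theta$ has
rank~$3$.
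\end{proposition}

\begin{proof}
Smoothness is clear from Proposition~\ref{pr:moments}. For the other two claims it suffices, by
the chain rule, to recover $\theta$ from $\pi_\theta$ by smooth operations. Let $a^{(m)}$ be the
coefficient vector of the best linear predictor of order $m$, so that $a^{(r)}=a_\theta$. The
prediction errors have positive variance, hence $|a^{(m)}_m|<1$. The Durbin--Levinson recursion
$a^{(m)}_u=a^{(m-1)}_u-a^{(m)}_ma^{(m-1)}_{m-u}$ \cite[Proposition~5.2.1]{BD} can thus be run
backwards:
\[
a^{(m-1)}_u=\frac{a^{(m)}_u+a^{(m)}_ma^{(m)}_{m-u}}{1-(a^{(m)}_m)^2},\qquad 1\le u<m.
\]
This gives $\gamma_\theta(1)=a^{(1)}_1\gamma_\theta(0)$ and
$\gamma_\theta(2)=a^{(2)}_1\gamma_\theta(1)+a^{(2)}_2\gamma_\theta(0)$. From
Proposition~\ref{pr:moments} we now read off $\rho=\log(\gamma_\theta(1)/\gamma_\theta(2))$, then
$A$, then $\vp(\vp+2\rho)$ and hence $\vp>0$. Finally $\beta=\rho\mu_\theta$ and
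$\eta=\rho+\vp(1-c_L)$.
\end{proof}

\subsection{The Indirect Inference estimator}

\begin{definition}[IIE]\label{de:iie}
Fix $K\ge1$ and a symmetric positive definite matrix $\Omega$. Let $L^{(0)},\dots,L^{(K)}$ be
independent copies of $L$, and let $\hat\pi_{n,k}(\theta)$ be the chosen estimator of
Definition~\ref{de:aux}, computed from the returns driven by $L^{(k)}$ with parameter $\theta$.
The data correspond to $k=0$ and $\theta=\theta_0$. The IIE $\hat\theta_n$ is a measurable
minimiser over $\Theta$ of $|R_n(\theta)|_\Omega^2$, where
\[
R_n(\theta)=\frac1K\sum_{k=1}^K\hat\pi_{n,k}(\theta)-\hat\pi_{n,0}(\theta_0).
\]
\end{definition}

As in \cite{SHK}, the same driving paths serve for all $\theta$, and the simulated returns are
taken in a version that is continuous in $\theta$. Theorem~\ref{th:path} constructs such a
version. Any two of them are indistinguishable.

\section{Auxiliary AR model -- asymptotic normality}

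In this section $\theta$ is fixed and dropped from the notation, and we assume $\Psi(4)<0$.

\begin{lemma}\label{le:clt}
Let $Z_i=f(G_i,\dots,G_{i-r})$, where $f$ is a vector of polynomials of degree at most four, and
suppose $\E Z_0=0$. Then $\Sigma=\sum_{h\in\Z}\E Z_0Z_h^\top$ converges absolutely and
$n^{-1/2}\sum_{i=1}^nZ_i\std\cN(0,\Sigma)$.
\end{lemma}

\begin{proof}
For integers $m\ge0$ define $\sigma^{(m)}$, $G_i^{(m)}$ and $Z_i^{(m)}$ from
$V_t^{(m)}=\beta\int_{t-m}^t\cE_{u,t}\diff u$ in place of $V_t$. Then $Z_0^{(m)}$ depends only on
$\xi_{-m-r},\dots,\xi_0$. Since $(\sigma_t-\sigma_t^{(m)})^2\le V_t-V_t^{(m)}$,
Theorem~\ref{th:moment} and \eqref{eq:tail} give
\[
\E(G_i-G_i^{(m)})^8\le c\,\E(V_0-V_0^{(m)})^4\le c\,e^{m\Psi(4)}.
\]
The case $m=0$ shows that $\|G_i\|_8<\infty$, so $\|G_i^{(m)}\|_8$ is bounded in $m$. Replacing
the factors of each monomial one at a time and using H\"older's inequality, we obtain
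$\|Z_0-Z_0^{(m)}\|_2\le c\,e^{m\Psi(4)/8}$. Conditional expectation is the best approximation in
mean square, so Theorem~\ref{th:ibragimov} applies to every linear combination of the coordinates
of $Z_i$. The Cram\'er--Wold device completes the proof.
\end{proof}

\begin{theorem}[Central limit theorem for the LSE and YWE]\label{th:aux}
Assume $\Psi(4)<0$ and, for the LSE, that $a$ is interior to $C$. Put $\tilde W_i=W_i-\mu$ and
$w_i=(\tilde W_{i-1},\dots,\tilde W_{i-r})^\top$. Then
$\sqrt n(\hat\pi_n-\pi)\std\cN(0,\Sigma)$, where
\begin{equation}\label{eq:Sigma}
\Sigma=\sum_{h\in\Z}\E Z_0Z_h^\top,\qquad
Z_i=\begin{pmatrix}\tilde W_i\\ \Gamma^{-1}w_i(\tilde W_i-w_i^\top a)\\
\tilde W_i^2-\gamma(0)\end{pmatrix}.
\end{equation}
\end{theorem}

\begin{proof}
We have $\E Z_0=0$ by the definition of $a$, so Lemma~\ref{le:clt} applies to $(Z_i)$. In
particular $\hat\mu_n-\mu=O_P(n^{-1/2})$. Substitute $W_i-\hat\mu_n=\tilde W_i-(\hat\mu_n-\mu)$ in
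\eqref{eq:T}. Adding or removing at most $2r$ summands, we get
\[
T_n(u,v)=\frac1n\sum_{i=1}^n\tilde W_{i-u}\tilde W_{i-v}+O_P(n^{-1}),
\]
and likewise for $\hat\gamma_n(0)$. Hence $\hat\Gamma_n\to\Gamma$ in probability and, with
probability tending to one,
\[
\tilde a_n-a=\hat\Gamma_n^{-1}\Big(\frac1n\sum_{i=1}^nw_i(\tilde W_i-w_i^\top a)+O_P(n^{-1})\Big).
\]
The average on the right is $O_P(n^{-1/2})$. So $\tilde a_n\to a$ in probability, and
$\hat a_n=\tilde a_n$ with probability tending to one. Altogether
$\sqrt n(\hat\pi_n-\pi)=n^{-1/2}\sum_{i=1}^nZ_i+o_P(1)$.
\end{proof}

\begin{remark}\label{re:cov}
In \cite{SHK}, too, $\Sigma$ denotes the limiting covariance matrix of $\sqrt n(\hat\pi_n-\pi)$,
but the expression in Theorem~3.5 there should be replaced by \eqref{eq:Sigma}. That expression
has the factor $\Gamma^{-1}$ on one side only and does not symmetrise the sum over lags. Its
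derivation also omits the last term of $\tilde W_i^2-\gamma(0)=W_i^2-\E W_i^2-2\mu\tilde W_i$,
because Lemma~3.4(a) there asserts that $\sqrt n(\hat\mu_n^2-\mu^2)\to0$ in probability. In fact
this sequence has a normal limit with variance $4\mu^2\sum_h\gamma(h)>0$.
\end{remark}

\section{Limit theorems for the IIE -- strong consistency and asymptotic normality}

\subsection{Pathwise bounds}

Given $\bar\theta\in\cM$, choose $\eps>0$ so small that $\cM$ contains the closed cube $B$ with
centre $\bar\theta$ and side $2\eps$, as well as the point
$\theta^*=\bar\theta+(0,-2\eps,2\eps)$. We call such a cube \emph{admissible}. A star denotes
evaluation at $\theta^*$. Thus
\[
\eta\ge\eta^*+\eps\quad\text{and}\quad\vp\le\vp^*-\eps\qquad\text{for all }\theta\in B.
\]
The space $C^1(B)$ with the norm $\|f\|_B=\sup_B|f|+\sup_B|\nabla f|$ is a separable Banach space,
and $\|fg\|_B\le\|f\|_B\|g\|_B$. Constants may depend on $B$. We work on the event
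$\{V_0^*<\infty\}$, which has probability one and on which $V^*$ is locally bounded.

\begin{lemma}\label{le:vol}
For all $t\in[0,1]$ we have $\sigma_t\in C^1(B)$ and
$\|\sigma_t\|_B+\|1/\sigma_t\|_B\le c\,\sigma_t^*$. The same holds with $t-$ in place of $t$.
\end{lemma}

\begin{proof}
For $\theta\in B$ put $y_s=x_s^2/(1+\vp x_s^2)$ and $\Lambda_{u,t}=t-u+\sum_{u<s\le t}y_s$. As
$\sum_{u<s\le t}x_s^2<\infty$, we may differentiate $\log\cE_{u,t}$ term by term. This shows that
$\cE_{u,t}\in C^1(B)$ and $|\nabla\cE_{u,t}|\le\Lambda_{u,t}\cE_{u,t}$. Since $0\le y_s\le1/\vp$,
there is a $\delta\in(0,\eps]$, depending only on $B$, with $1+\eps y_s\ge e^{\delta y_s}$. Hence
\[
\frac{\cE^*_{u,t}}{\cE_{u,t}}\ge e^{\eps(t-u)}\prod_{u<s\le t}(1+\eps y_s)
\ge e^{\delta\Lambda_{u,t}},\qquad\text{so that}\qquad
(1+\Lambda_{u,t})^2\cE_{u,t}\le c\,\cE^*_{u,t}.
\]
Consequently $V_t\le cV_t^*$, and $V_t\in C^1(B)$ by dominated convergence in \eqref{eq:V}. By the
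Cauchy--Schwarz inequality,
\[
|\nabla V_t|\le c\int_{-\infty}^t(1+\Lambda_{u,t})\cE_{u,t}\diff u\le c\,(V_tV_t^*)^{1/2}.
\]
Dividing by $2\sigma_t$ gives $|\nabla\sigma_t|\le c\,\sigma_t^*$. Finally $V_t\ge\beta/\eta$ by
\eqref{eq:V}, so $\|1/\sigma_t\|_B\le c\|\sigma_t\|_B$. For the left limits, take all sums and
products over $u<s<t$.
\end{proof}

Let $M_t=L_t-\sum_{0<s\le t}x_s\ind_{\{|x_s|>1\}}$ and $\bar M=\sup_{0\le s\le1}|M_s|$.

\begin{theorem}[Pathwise differentiability of the returns]\label{th:path}
The return $G_1$ has a version that is continuously differentiable on $\cM$. For every admissible
cube $B$,
\begin{equation}\label{eq:key}
\|G_1\|_B\le c\,(1+\bar M)\,\sigma_1^*\qquad\text{and}\qquad\E\|G_1\|_B^4<\infty.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1. Integration by parts.} Put $\kappa_x=\sqrt{1+\vp x^2}-1$. By \eqref{eq:sde} and
the chain rule for functions of finite variation,
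\[
\sigma_t=\sigma_0+\frac12\int_0^t\Big(\frac\beta{\sigma_s}-\eta\sigma_s\Big)\diff s
+\sum_{0<s\le t}\sigma_{s-}\kappa_{x_s}.
\]
Since $\sigma$ is adapted and of finite variation,
$\int_0^1\sigma_{s-}\diff M_s=\sigma_1M_1-\int_{(0,1]}M_s\diff\sigma_s$ almost surely
\cite[Proposition~I.4.49]{JS}. Adding the finitely many large jumps, we find for each $\theta$,
almost surely,
\begin{equation}\label{eq:parts}
G_1=\sigma_1M_1-\frac12\int_0^1M_s\Big(\frac\beta{\sigma_s}-\eta\sigma_s\Big)\diff s
+\sum_{0<s\le1}\sigma_{s-}\big(x_s\ind_{\{|x_s|>1\}}-M_s\kappa_{x_s}\big).
\end{equation}
We take the right-hand side as our version.

\textbf{Step 2. The pathwise bound.} As a function of $\vp$, $\kappa_x$ is increasing, concave and
zero at $0$, so $0\le\partial_\vp\kappa_x\le\kappa_x/\vp$. As a function of $x$ it is even, convex
and zero at $0$, so $\kappa_x\ge|x|\kappa_1$ for $|x|>1$. Therefore
\[
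\|\kappa_x\|_B+|x|\ind_{\{|x|>1\}}\le c\,\kappa_x^*,\qquad x\in\R.
\]
Now take $\|\cdot\|_B$ in \eqref{eq:parts} term by term, and under the integral sign. By
Lemma~\ref{le:vol} the total is at most
\[
c\,(1+\bar M)\Big(\sup_{0\le s\le1}\sigma_s^*+\sum_{0<s\le1}\sigma_{s-}^*\kappa_{x_s}^*\Big).
\]
The last sum is the sum of the jumps of $\sigma^*$. By \eqref{eq:V}, the function
$s\mapsto e^{\eta^*s/2}\sigma_s^*$ is increasing. Its values and its jumps dominate those of
$\sigma^*$ on $[0,1]$, so the supremum and the sum are each at most $e^{\eta^*/2}\sigma_1^*$.
Thus the series in \eqref{eq:parts} converges absolutely in $C^1(B)$, the integral belongs to
$C^1(B)$ by dominated convergence, and the first part of \eqref{eq:key} holds. The interiors of
countably many admissible cubes cover $\cM$, so $G_1\in C^1(\cM)$ almost surely.

\textbf{Step 3. The fourth moment.} Write $\prod_{0<s\le1}(1+\vp^*x_s^2)=Q_1Q_2$, where $Q_1$
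collects the factors with $|x_s|\le1$. By \eqref{eq:V},
\[
(1+\bar M)^2V_1^*\le(V_0^*+\beta^*)\cdot Q_2\cdot\big((1+\bar M)^2Q_1\big).
\]
The three factors depend on the past before time $0$, on the large jumps in $(0,1]$, and on $M$,
respectively. They are therefore independent. The first is square integrable by \eqref{eq:tail},
and so is $Q_2\le e^{\eta^*}\cE_{0,1}^*$. The third has moments of all orders. Indeed, $\bar M$
does because $M$ is a L\'evy process with bounded jumps, and
$\log\E Q_1^p=\int_{|x|\le1}((1+\vp^*x^2)^p-1)\,\nu(\mathrm dx)<\infty$ for every $p>0$. Hence
$\E[(1+\bar M)^4(V_1^*)^2]<\infty$.
\end{proof}

We define every $G_i$ by the time shift of \eqref{eq:parts}. The Borel $\sigma$-field of $C^1(B)$
is generated by the point evaluations. So $G_i$, as an element of $C^1(B)$, is a fixed measurable
function of $(\xi_i,\xi_{i-1},\dots)$.

\begin{proposition}[Strong law with derivatives]\label{pr:slln}
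Let $\tilde\pi_n=(\hat\mu_n,\tilde a_n,\hat\gamma_n(0))$ and let $B$ be admissible. Almost surely,
$\hat\Gamma_n\to\Gamma$ and $\tilde\pi_n\to\pi$, entry by entry, in $C^1(B)$.
\end{proposition}

\begin{proof}
By Theorem~\ref{th:path}, $\E\|W_i\|_B<\infty$ and
$\E\|W_{i-u}W_{i-v}\|_B\le\E\|G_1\|_B^4<\infty$. By Theorem~\ref{th:ergodic}, the averages of
$W_i$ and of $W_{i-u}W_{i-v}$ converge almost surely in $C^1(B)$ to their means. Fixed shifts of
the limits of summation do not affect this. Multiplying out \eqref{eq:T}, we see that
$T_n(u,v)\to\gamma(u-v)$ and $\hat\gamma_n(0)\to\gamma(0)$ in $C^1(B)$. Since $\det\Gamma_\theta$
is bounded away from zero on $B$, Cramer's rule shows that $\tilde a_n\in C^1(B)$ for large $n$
and that $\tilde a_n\to a$ in $C^1(B)$.
\end{proof}

\subsection{Strong consistency}

\begin{theorem}[Strong consistency]\label{th:cons}
Assume \eqref{eq:L}, let $\Theta\subset\cM$ be compact and let $\theta_0\in\Theta$. For every
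$r\ge2$, the IIE based on the LSE or on the YWE satisfies $\hat\theta_n\to\theta_0$ almost surely.
\end{theorem}

\begin{proof}
Finitely many admissible cubes cover $\Theta$. By Proposition~\ref{pr:slln}, almost surely
$\hat\Gamma_n\to\Gamma$ and $\tilde\pi_n\to\pi$ uniformly on $\Theta$. For the LSE,
\eqref{eq:square} and $a_\theta\in C$ give
$|\hat a_n-\tilde a_n|_{\hat\Gamma_n}\le|a_\theta-\tilde a_n|_{\hat\Gamma_n}$ for large $n$. As
$\Gamma_\theta$ is uniformly positive definite on $\Theta$, we have $\hat\pi_n\to\pi$ uniformly
for both estimators. Applying this to $L^{(0)},\dots,L^{(K)}$ gives
\[
\delta_n:=\sup_{\theta\in\Theta}|R_n(\theta)-(\pi_\theta-\pi_{\theta_0})|_\Omega\to0
\quad\text{almost surely.}
\]
By the definition of $\hat\theta_n$,
\[
|\pi_{\hat\theta_n}-\pi_{\theta_0}|_\Omega\le|R_n(\hat\theta_n)|_\Omega+\delta_n
\le|R_n(\theta_0)|_\Omega+\delta_n\le2\delta_n.
\]
A continuous injection on a compact set has a continuous inverse, so
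Proposition~\ref{pr:binding} gives $\hat\theta_n\to\theta_0$.
\end{proof}

\subsection{Asymptotic normality}

\begin{theorem}[Asymptotic normality]\label{th:norm}
In the setting of Theorem~\ref{th:cons}, suppose that $\theta_0$ is interior to $\Theta$ and that
$\Psi_{\theta_0}(4)<0$. For the LSE, let $a_{\theta_0}$ be interior to $C$. Put
$D=\nabla\pi_{\theta_0}$ and let $\Sigma$ be given by \eqref{eq:Sigma} at $\theta_0$. Then
$\sqrt n(\hat\theta_n-\theta_0)\std\cN(0,\Xi)$, where
\[
\Xi=\Big(1+\frac1K\Big)(D^\top\Omega D)^{-1}D^\top\Omega\,\Sigma\,\Omega D\,(D^\top\Omega D)^{-1}.
\]
\end{theorem}

\begin{proof}
Take an admissible cube $B\subset\Theta$ centred at $\theta_0$. For the LSE, take it so small that
$a_\theta$ is interior to $C$ for all $\theta\in B$. By Proposition~\ref{pr:slln}, almost surely
$\hat\pi_n=\tilde\pi_n$ on $B$ for large $n$, and so $\nabla R_n\to\nabla\pi$ uniformly on $B$. By
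Theorem~\ref{th:cons}, $\hat\theta_n$ is eventually interior to $B$, and both
\[
D_n=\nabla R_n(\hat\theta_n)\qquad\text{and}\qquad
\bar D_n=\int_0^1\nabla R_n\big(\theta_0+t(\hat\theta_n-\theta_0)\big)\diff t
\]
converge almost surely to $D$. At an interior minimum $D_n^\top\Omega R_n(\hat\theta_n)=0$, while
$R_n(\hat\theta_n)=R_n(\theta_0)+\bar D_n(\hat\theta_n-\theta_0)$. The matrix $D^\top\Omega D$ is
invertible by Proposition~\ref{pr:binding}. Hence, for large $n$,
\[
\sqrt n(\hat\theta_n-\theta_0)=-(D_n^\top\Omega\bar D_n)^{-1}D_n^\top\Omega\,\sqrt n\,R_n(\theta_0).
\]
Theorem~\ref{th:aux} and the independence of $L^{(0)},\dots,L^{(K)}$ give
$\sqrt n\,R_n(\theta_0)\std\cN(0,(1+1/K)\Sigma)$. The claim follows from Slutsky's lemma.
\end{proof}

\begin{remark}[Comparison of the hypotheses]
Theorem~4.8 of \cite{SHK} assumes, for some $q>2$, that $\Psi_\theta(q)<0$ on the whole parameter
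space. Theorem~\ref{th:cons} needs this only for $q=2$.

Theorem~4.14 of \cite{SHK} makes the same assumption with $q=2p(1+\epsilon)$. It also assumes that
$D$ has rank $3$ and that $\Sigma$ exists and is positive definite. The range of $p$ is printed as
$p>2/5$, whereas Lemma~B.2, on which that theorem rests, requires $p>5/2$.
Theorem~\ref{th:norm} covers both readings, because the terms of $\Sigma$ exist only if
$\E G_1^8(\theta_0)<\infty$, and this forces $\Psi_{\theta_0}(4)<0$. Indeed, the inequalities of
Doob and of Burkholder, Davis and Gundy, applied to the martingale $P$, then give
\[
\infty>\E\Big(\sum_{0<s\le1}V_{s-}x_s^2\Big)^4\ge\E\sum_{0<s\le1}V_{s-}^4x_s^8
=\E V_0^4\int x^8\,\nu(\mathrm dx).
\]
So $\E V_0^4<\infty$. By \eqref{eq:split} we have $V_1>\cE_{0,1}V_0$, where the two factors are
independent. Stationarity gives $\E V_0^4>e^{\Psi_{\theta_0}(4)}\E V_0^4$, that is,
$\Psi_{\theta_0}(4)<0$.
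\end{remark}

\appendix
\section{Appendix to Sections 3 and 4}

The following standard results are used above. In the last two, $(\xi_i)_{i\in\Z}$ is an i.i.d.\
sequence in a standard Borel space, and $X_i=F(\xi_i,\xi_{i-1},\dots)$ for a measurable map $F$.

\begin{theorem}[Moment inequality; {\cite[Chapter~V, Theorem~66]{Protter}}]\label{th:moment}
If $L$ is a L\'evy process with $\E L_1=0$ and $\E L_1^8<\infty$, there is a constant $c$ such that
for every adapted c\`adl\`ag process $H$,
\[
\E\Big(\int_0^1H_{s-}\diff L_s\Big)^8\le c\int_0^1\E H_s^8\diff s.
\]
\end{theorem}

\begin{theorem}[Central limit theorem; {\cite[Theorem~18.6.1]{IL}, \cite[Theorem~21.1]{Bill}}]
\label{th:ibragimov}
Let $X_0$ be real-valued with $\E X_0=0$, $\E X_0^2<\infty$ and
\[
\sum_{m\ge1}\big\|X_0-\E(X_0\mid\xi_{-m},\dots,\xi_0)\big\|_2<\infty.
\]
Then $\tau^2=\sum_{h\in\Z}\E X_0X_h$ converges absolutely and
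$n^{-1/2}\sum_{i=1}^nX_i\std\cN(0,\tau^2)$.
\end{theorem}

For $\tau=0$ the limit is the point mass at $0$, and the convergence follows from Chebyshev's
inequality.

\begin{theorem}[Mourier's ergodic theorem; {\cite[Section~4.2]{Krengel}}]\label{th:ergodic}
If $X_0$ takes values in a separable Banach space and $\E\|X_0\|<\infty$, then
$n^{-1}\sum_{i=1}^nX_i\to\E X_0$ in norm, almost surely.
\end{theorem}

\end{document}
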